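\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf THE GROUND STATE ENERGY AND KIDA'S LAW\\ AT ALMOST ALL TIMES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle in a random potential and a weak harmonic well is equivalent, at zero temperature, to decaying inviscid Burgers turbulence. The one step replica solution predicts both its ground state energy and the statistics of its low-lying states (Kida's law). We ask whether the leading order of the first prediction forces the second. We consider stationary potentials, in any dimension, which are the sum of two independent parts. One has arbitrary dependence and a tail at most of the form $\exp(-B|E|^\delta)$, $\delta>1$. The other is an arbitrarily weak noise with the same exponent $\delta$, given by a regular increasing function of a Gaussian field whose covariance tends to zero. We prove that the ground state energy has the Random Energy Model value to leading order if and only if Kida's law holds outside a \emph{thin} set of times, meaning a set which meets a zero density family of the intervals $[e^n,e^{n+1})$. In that case Kida's decay law is also an asymptotic lower bound for the kinetic energy, with no exceptional times. This applies to every continuous stationary Gaussian potential whose covariance tends to zero, however slowly. Conversely, every thin set is exceptional for some smooth Gaussian potential of this kind.
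\end{abstract}

\section{Introduction}

A solution with one step of replica symmetry breaking ({\sc rsb}) makes two predictions of very different precision. The first is the leading order of the ground state energy, which can usually be checked by counting states. The second is the joint law of the gaps and positions of the low-lying states, and concerns energies smaller by a diverging factor. Success of the first prediction is often taken as evidence for the second. The purpose of this paper is to find out when this inference is a theorem.

We study the question in the spatial version of Derrida's Random Energy Model ({\sc rem}) \cite{Derrida} considered by Bouchaud and M\'ezard \cite{BM}. A particle feels a random potential $E(x)$ and a well $|x|^2/2t$. For independent energies with a tail $\exp(-B|E|^\delta)$, they showed that the one step solution reproduces Gumbel statistics, a Gaussian law for the position of the ground state, and Kida's description \cite{Kida} of Burgers turbulence at a large time $t$. They conjectured that weak enough correlations leave this picture unchanged. Part of their evidence was thermodynamic: certain critical temperatures keep their {\sc rem} values.

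The rigorous results known to us require some quantitative form of independence. For stationary Gaussian sequences with covariance $r$, Berman \cite{Berman} obtained the Gumbel law when $r(x)\log|x|\to0$. Under the same condition, Molchanov, Surgailis and Woyczynski \cite{MSW} proved Kida's law for smooth Gaussian potentials on the line; see \cite{GSAFT} for the history, and \cite{Gurbatov} for stretched exponential tails. When $r$ decays more slowly, the fluctuations of the maximum are known under regularity assumptions on $r$ \cite{MY,McC,HM}, which were recently relaxed by Li and Muirhead \cite{LM}. Some regularity is needed for these limit laws \cite{MY}. For non Gaussian fields one uses mixing conditions on the exceedances, both for the values of the extremes \cite{LLR} and for their location \cite{SS}. The leading order of the maximum is much more robust: in the Gaussian case $r\to0$ is enough \cite{Pickands}.

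We shall show that this leading order decides the universality class, with two provisos. First, the potential must contain an independent noise, which may be arbitrarily weak. The rest of the potential needs only stationarity, continuity, integrability and a tail bound. Second, one must discard a thin set of times, in the sense of the abstract. Neither proviso can be dropped. In fact the thin sets are exactly the sets of times along which Kida's law can fail throughout, and they all occur for smooth Gaussian potentials with $r\to0$.

The mechanism is variational. When the ground state energy has the {\sc rem} value, Kida's state is the unique state of \emph{least kinetic energy} among the possible large time limits. The time integral of the kinetic energy is the mean depth of the ground state. An excess of kinetic energy on a positive fraction of the time scales would therefore make the ground state deeper than in the {\sc rem}, which is impossible.

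Three ingredients come from earlier work. The relation between kinetic energy and mean potential is classical \cite[Eq.~(21)]{GSAFT}. The identities obtained by moving the centre of the well go back to Schulz, Villain, Br\'ezin and Orland \cite{SVBO}. Deducing Poisson statistics with a random intensity from stability under a small Gaussian perturbation is an idea familiar from spin glasses and free fields \cite{GG,RA,BL}, and Section 3 is a variant of it. The contributions of this paper are the energy inequality, the equivalence which follows from it, and the determination of the exceptional sets.

\section{Correlated energies in a harmonic well}

\subsection{The potentials}

Space is either $\R^d$ or the lattice $\Z^d$. In the second case we translate the lattice by an independent uniform vector of $[0,1)^d$, so that in both cases the model is invariant in law under all translations of $\R^d$. Fields on $\R^d$ have continuous paths. We write $Q$ for a closed unit cube and $a_+=\max(a,0)$.

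It is convenient to work with the depth $X=-E$. We assume throughout that
\begin{equation}
X(x)=Y(x)+\varphi(G(x)), \label{model}
\end{equation}
where $Y$ and $G$ are independent stationary fields with the following properties.

\medskip
\noindent (H1) $G$ is centred Gaussian with unit variance, and its covariance $r(x)$ tends to $0$ as $|x|\to\infty$.

\smallskip
\noindent (H2) $\varphi$ is increasing and $C^1$, $\varphi'$ is bounded on $(-\infty,0]$, and for some $b_0>0$,
\[
\varphi'(s)\sim \frac{d}{ds}\Big[b_0\,(s^2/2)^{1/\delta}\Big]\qquad (s\to+\infty).
\]

\noindent (H3) $Y$ has integrable marginals, and there is $b_1\ge0$ such that $\EE\exp\big[((\max_QY)_+/c)^\delta\big]<\infty$ for all $c>b_1$. If $b_1>0$ we require $\delta>1$. If $b_1=0$, any $\delta>0$ is allowed.

\medskip
We call $Y$ the background and $\varphi(G)$ the noise. The amplitude $b_0$ can be as small as one likes, and nothing is assumed about the dependence structure of $Y$. Taking $Y=0$ and $G$ a lattice white noise gives independent energies as in \cite{BM}. Taking $Y=0$ and $\varphi(s)=s$ gives the Gaussian potentials, with $\delta=2$ and $b_0=\sqrt2$.

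The function $b_0p^{1/\delta}+b_1(1-p)^{1/\delta}$ has a unique maximiser $\alpha$ in $[0,1]$. Call its maximum $b$. If $b_1=0$, then $\alpha=1$ and $b=b_0$. Otherwise $b^{\delta'}=b_0^{\delta'}+b_1^{\delta'}$ and $\alpha=(b_0/b)^{\delta'}$, where $\delta'=\delta/(\delta-1)$. In both cases
\begin{equation}
\alpha>0,\qquad b_0\,\alpha^{1/\delta}=\alpha b. \label{alpha}
\end{equation}
The tail constant $B$ of \cite{BM} corresponds to $b^{-\delta}$.

\subsection{The scaling regime}

Put
\[
F(x)=X(x)-\frac{|x|^2}{2t},\qquad \Psi(t)=\max_xF(x),
\]
so that the ground state energy is $-\Psi(t)$. For independent energies, the depth of the ground state, the inverse size of the gaps and the distance to the origin are \cite{BM}
\begin{equation}
u=b\lambda^{1/\delta},\qquad \rho=\frac{\delta\lambda}{u},\qquad \ell=\sqrt{t/\rho},
\qquad\text{where }\lambda=\frac d2\log t. \label{scales}
\end{equation}
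We take $t\ge e$. The leading order prediction is the statement
\begin{equation}
\Psi(t)/u(t)\longrightarrow1\quad\text{in probability as }t\to\infty. \tag{R}
\end{equation}

To state the fine prediction we list the low-lying states. Let $x_1$ maximise $F$, and let $x_{j+1}$ maximise $F$ among the points at distance at least $1$ from $x_1,\dots,x_j$. Ties are broken lexicographically. Set
\[
y_j=x_j/\ell,\qquad H_j=\rho F(x_j).
\]
The inviscid Burgers velocity with initial potential $E$ is $v(x_0,t)=(x_0-x^*)/t$, where $x^*$ maximises $X(x)-|x-x_0|^2/2t$. For almost every $x_0$ this maximiser is unique, because a finite convex function is differentiable almost everywhere. By stationarity it is then almost surely unique for each $x_0$. We measure the kinetic energy by
\[
{\cal E}(t)=\frac{t\rho}{d}\,\EE|v(0,t)|^2=\frac1d\,\EE|y_1|^2 .
\]
Kida's decay law is ${\cal E}(t)\to1$.

Let $\tau_1<\tau_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. We say that \emph{Kida's law holds} along a set of times if, as $t\to\infty$ in this set, the following two limits hold in the sense of finite dimensional distributions.

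\medskip
\noindent (K1) The differences $H_j-H_1$ converge to $\log(\tau_1/\tau_j)$. Jointly with them, the $y_j$ converge to independent standard Gaussian vectors, independent of $(\tau_j)$.

\smallskip
\noindent (K2) The field $z\mapsto (t/\ell)\,v(\ell z,t)$ converges to $z-y^K(z)$. Here $y^K(z)$ is the position of the point which maximises $h-|y-z|^2/2$ in a Poisson process of points $(y,h)$ with intensity $e^{-h}dy\,dh$.

\medskip
A set of times is \emph{thin} if the integers $n$ for which it meets $[e^n,e^{n+1})$ have density zero.

\subsection{Results}

\begin{theorem}\label{main}
Under {\rm(H1)--(H3)} the following are equivalent.

{\rm(a)} Condition {\rm(R)} holds.

{\rm(b)} Outside some thin set of times, $y_1$ converges in law to a standard Gaussian vector.

{\rm(c)} Outside some thin set of times, Kida's law holds and ${\cal E}(t)\to1$.

\noindent They are all true if $b_1=0$. They are also true if $\max_{[0,L]^d}Y/(d\log L)^{1/\delta}\to b_1$ in probability as $L\to\infty$.
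\end{theorem}

The case $b_1=0$ contains all Gaussian potentials satisfying (H1), to which one may add any independent bounded stationary field. The last condition holds, by the second moment method, for any pairwise independent lattice background with $\log\PP(Y(x)>s)\sim-(s/b_1)^\delta$. An example on $\Z$ is the quasi-periodic sequence $b_1|\log\{\theta_1+x\theta_2\}|^{1/\delta}$, with $\theta_1,\theta_2$ independent and uniform on $[0,1)$ and $\{\cdot\}$ the fractional part.

\begin{theorem}\label{least}
Assume {\rm(H1)--(H3)} and {\rm(R)}. Then $\liminf_{t\to\infty}{\cal E}(t)\ge1$. Kida's law holds along every sequence of times on which ${\cal E}(t)\to1$, and along every sequence on which $y_1$ converges in law to a standard Gaussian vector.
\end{theorem}

\begin{theorem}\label{sharp}
For every $d\ge1$ and every unbounded thin set $\cal T$, there is a centred stationary Gaussian potential on $\R^d$, with unit variance, smooth paths and a positive covariance tending to zero, such that
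\[
(t/\ell)\,|v(0,t)|\longrightarrow\infty\quad\text{in probability as }t\to\infty\text{ in }{\cal T}.
\]
In particular Kida's law fails along every sequence tending to infinity in $\cal T$.
\end{theorem}

We use the standard Gaussian inequalities \cite{AT}. Borell's inequality is used in the following form: if a continuous centred Gaussian field on a compact set has variances at most $\sigma^2$, its maximum $S$ satisfies $\EE\exp(aS^2/2\sigma^2)<\infty$ for all $a<1$. The Sudakov--Fernique inequality says that, of two Gaussian fields with the same mean function, the one whose increments have larger variances has the larger expected supremum. `With high probability' means with probability tending to $1$ as $t\to\infty$.

\subsection{Counting states}

For $0<\theta<1$ put
\begin{equation}
\xi_\theta(Q)=\frac{1-\theta}{2}\,(\max_QG)_+^2+\Big(\frac{(\max_QY)_+}{b_1+\theta}\Big)^\delta . \label{xi}
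\end{equation}
By Borell's inequality, (H3) and independence, $\EE e^{\xi_\theta(Q)}<\infty$. We shall also need the slightly larger fields $X^+=Y+\varphi(G+1)$ and $F^+=X^+-|x|^2/2t$. By homogeneity, $b_0p^{1/\delta}+b_1q^{1/\delta}\le b(p+q)^{1/\delta}$ for $p,q\ge0$. Hence $X^+\le b_\theta\,\xi_\theta(Q)^{1/\delta}+C_\theta$ on $Q$, with $b_\theta\to b$ as $\theta\to0$, and
\begin{equation}
\PP(\max_QX^+>s)\le C_c\exp[-(s/c)^\delta]\qquad\text{for all }c>b,\ s\ge0. \label{tail}
\end{equation}
Let $\cB_t$ be the ball of radius $t^{1/2}\lambda^{1/\delta}$ around the origin. It meets $e^{\lambda(1+o(1))}$ cubes of the standard tiling.

\begin{lemma}\label{upper}
{\rm(i)} $\EE(\Psi/u-1)_+\to0$.

{\rm(ii)} With high probability, $F^+(x)\le-|x|^2/4t$ outside $\cB_t$, and $F^+\le F+o(u)$ uniformly in $\cB_t$.
\end{lemma}

\begin{proof}
Sum (\ref{tail}) over the cubes of the tiling, using $(s+w)^\delta\ge(1-\theta)s^\delta+\theta w^\delta$ with $w={\rm dist}(0,Q)^2/2t$. This gives
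\[
\PP(\Psi>su)\le C\exp\big[\lambda\big(1-(1-\theta)(sb/c)^\delta\big)\big].
\]
Integration over $s$ gives (i), since $\theta$ and $c-b$ are arbitrarily small. In the same way, the probability that $X^+(x)>|x|^2/4t$ somewhere outside $\cB_t$ is at most $C\exp(\lambda-c'\lambda^2)$. Finally, $G\le2\sqrt\lambda$ on $\cB_t$ with high probability, and the supremum of $\varphi'$ on $(-\infty,2\sqrt\lambda+1]$ is $O(1+\lambda^{1/\delta-1/2})=o(u)$.
\end{proof}

We can now check that the two sufficient conditions of Theorem \ref{main} imply (R). Only the lower bound is needed. Fix $\eta>0$ and a large $D$. Within distance $O(\sqrt t)$ of the origin, place $c_De^{\alpha\lambda}$ cubes of side $t^{(1-\alpha)/2}$, at mutual distances at least $D$. Under either condition, each cube contains with high probability a point where
\[
Y\ge\big(b_1(1-\alpha)^{1/\delta}-\eta\big)\lambda^{1/\delta}.
\]
By Markov's inequality, with high probability at least half of them do. Condition on $Y$ and choose one such point in each. The values of $G$ at these points have correlations at most $r_D=\sup_{|x|\ge D}|r(x)|$. By Slepian's comparison with equicorrelated variables, the largest is at least $(1-o(1))\sqrt{2(1-r_D)\alpha\lambda}$ with high probability. Letting $D\to\infty$ and $\eta\to0$ gives (R).

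\section{The low-lying states}

In this section we assume (R). We shall find that the gaps are those of the {\sc rem} at \emph{all} large times, and that the positions are conditionally independent. Their common law is the only thing left undetermined.

\subsection{Valleys}

Let $g=\sqrt{2\alpha\lambda}$. From (H2), (\ref{alpha}) and (\ref{scales}),
\begin{equation}
\rho\,\varphi'(g)/g\longrightarrow1. \label{slope}
\end{equation}
Let $A_\eta=\{x:F(x)\ge(1-\eta)u\}$ be the set of deep points.

\begin{lemma}\label{valleys}
For each $\eps\in(0,1/4)$ there is $\eta\in(0,1)$ such that, with high probability:

{\rm(i)} $|G(x)/g-1|\le\eps$ for all $x\in A_\eta$;

{\rm(ii)} any two points of $A_\eta$ are at distance less than $\eps$ or more than $1/\eps$.

\noindent By {\rm(ii)}, being at distance less than $\eps$ is an equivalence relation on $A_\eta$. We call its classes \emph{valleys}. For each fixed $k$, with high probability:

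{\rm(iii)} at least $k+1$ valleys contain a point where $F\ge(1-\eta/2)u$.
\end{lemma}

\begin{proof}
With high probability $A_\eta\subset\cB_t$, and $\xi_\theta(Q)\le(1+\theta)\lambda$ for all cubes of the tiling which meet $\cB_t$. For $x\in A_\eta$ put $p=G(x)_+^2/2\lambda$ and $q=(Y(x)_+/(b_1+\theta))^\delta/\lambda$. Then
\[
(1-\theta)p+q\le1+\theta,\qquad b_0p^{1/\delta}+(b_1+\theta)q^{1/\delta}\ge(1-\eta)b-o(1).
\]
By compactness and the uniqueness of $\alpha$, the pair $(p,q)$ is as close as we wish to $(\alpha,1-\alpha)$ when $\theta,\eta$ are small and $t$ is large. This proves (i).

We have $r(x)<1$ for $x\ne0$, since otherwise $r$ would equal $1$ at all multiples of $x$. So the field $(G(x)+G(x'))/2$, indexed by $x\in Q$ and $\eps\le|x-x'|\le1/\eps$, has variances at most some $\sigma^2<1$. In (\ref{xi}), replace $\max_QG$ by the maximum of this field divided by $\sigma$. The exponential moment is still finite, so with high probability the new variable is also at most $(1+\theta)\lambda$ on all cubes meeting $\cB_t$. A pair violating (ii) would make it at least $(\alpha/\sigma^2+1-\alpha)\lambda$, up to a relative error which is small with $\theta$ and $\eta$. As $\alpha>0$, this is impossible for small $\theta,\eta$.

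For (iii), apply (R) and Lemma \ref{upper} at time $t'=t^{1-\eta'}$, with $\eta'$ small. With high probability $X$ exceeds $(1-\eta/3)u(t)$ somewhere in $\cB_{t'}$. By stationarity the same holds in $k+1$ well separated translates of $\cB_{t'}$ inside $\{|x|\le\sqrt t\}$.
\end{proof}

On this event, $x_1,\dots,x_{k+1}$ are maximisers of $F$ in the $k+1$ deepest valleys.

\subsection{Moving the valleys one by one}

The positions need not be tight, so we regard them as points of the compact space $\bar\R^d=\R^d\cup\{\infty\}$. We regard the gaps $H_j-H_{j+1}$ as points of $[0,\infty]$. Every sequence of times tending to infinity has a subsequence along which positions and gaps converge jointly in law. We call such a limit a \emph{limit state}.

\begin{proposition}\label{cox}
In every limit state, the sequence $(H_j-H_1)$ has the law of $(\log(\tau_1/\tau_j))$ and is independent of $(y_j)$. There is a random probability measure $\Pi$ on $\bar\R^d$, given which the $y_j$ are independent with law $\Pi$.
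\end{proposition}

\begin{proof}
Fix $k$. For a permutation $\pi$ of $\{1,\dots,k\}$ write
\[
y_\pi=(y_{\pi(j)})_{j\le k},\qquad h_\pi=(H_{\pi(j)}-H_{k+1})_{j\le k}.
\]
Let $P_k$ be the law of $(y_\pi,h_\pi)$ in the limit state, with $\pi$ uniform and independent. Let $f\ge0$ be continuous with compact support in $(\bar\R^d)^k\times(0,\infty]^k$, and extend it by zero to nonpositive values of the $h_j$. We claim that, for every $s\in\R^k$,
\begin{equation}
e^{-\sum_js_j}\int f(y,h+s)\,dP_k\le\int f(y,h)\,dP_k . \label{quasi}
\end{equation}

\emph{The shift.} For points $w=(w_1,\dots,w_k)$ of space put
\[
Z_w=\frac1g\sum_js_jG(w_j),\qquad m_w(x)=\frac1g\sum_js_j\,r(x-w_j).
\]
Condition on $Y$, and on the position of the lattice if there is one. The Cameron--Martin formula states that, for any functional $\Phi\ge0$,
\begin{equation}
\EE\big[\Phi(G+m_w)\,e^{-Z_w-{\rm Var}(Z_w)/2}\big]=\EE\,\Phi(G). \label{CM}
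\end{equation}
We use it for
\[
\Phi_w^{\zeta,f}(G)=\sum_\pi f(y_\pi,h_\pi)\prod_{j\le k}{\bf 1}\{|w_j-x_{\pi(j)}|\le\zeta\},\qquad \zeta<1/2 .
\]
At most one $\pi$ contributes to this sum. Its integral over $w$ is $\omega(\zeta)^k\sum_\pi f(y_\pi,h_\pi)$, where $\omega(\zeta)$ is the volume of a ball of radius $\zeta$. On the lattice we sum over $w$, and $\omega=1$.

\emph{Its cost.} Let $\gamma\in(0,1)$. We choose first $\zeta<1/4$ small, then $\eps\le\gamma\zeta$ small, then $\eta$ from Lemma \ref{valleys}, and finally $t$ large. By Borell's inequality and a union bound over cubes, the supremum of $|G(x)-G(x')|/g$ over $x\in\cB_t$, $|x-x'|\le\zeta$ is below any prescribed positive number with high probability, once $\zeta$ is small enough. Let $\Omega$ be the event on which this bound, Lemma \ref{upper}(ii) and Lemma \ref{valleys} all hold.

Work on $\Omega$, and suppose that $|w_j-x_{\pi(j)}|\le\zeta$ for all $j$. Then each $G(w_j)/g$ is close to $1$. Also ${\rm Var}(Z_w)=O(g^{-2})$. We may therefore assume that
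\begin{equation}
e^{-Z_w-{\rm Var}(Z_w)/2}\ge(1-\gamma)\,e^{-\sum_js_j}. \label{cost}
\end{equation}

\emph{Its effect.} Let $F'$ be the function $F$ computed with $G+m_w$ in place of $G$. Since $m_w=O(1/g)$, we have $F'\le F^+$. Thus $F'\le(1-\eta+o(1))u$ outside $A_\eta$. On $A_\eta$, Lemma \ref{valleys}(i), (H2) and (\ref{slope}) give
\begin{equation}
\rho\,(F'(x)-F(x))=(1+O(\eps)+o(1))\sum_js_j\,r(x-w_j). \label{effect}
\end{equation}
Now $r$ is close to $1$ at distances at most $\zeta+\eps$, and close to $0$ at distances at least $1/\eps-\zeta$. So (\ref{effect}) is within $\gamma'$ of $s_j$ on the valley of $x_{\pi(j)}$, and within $\gamma'$ of $0$ on the valleys not containing one of $x_1,\dots,x_k$. Here $\gamma'$ can be made as small as we wish.

Since $1/\rho=o(u)$, Lemma \ref{valleys}(iii) shows that the first $k+1$ states of $F'$ are its maximisers in $k+1$ distinct valleys of $A_\eta$. Suppose that $f(y_\pi,h_\pi+s)>0$. All coordinates of $h_\pi+s$ then exceed a positive constant depending only on $f$. For small $\gamma'$, the $k$ deepest valleys are therefore the same for $F'$ as for $F$, possibly in another order. Their maximisers move by less than $\eps$. Their rescaled heights above the $(k+1)$-th state are within $2\gamma'$ of the coordinates of $h_\pi+s$. By uniform continuity of $f$, on $\Omega$ and for every $w$,
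\begin{equation}
\Phi_w^{\zeta,\,f(\cdot,\,\cdot+s)}(G)\le\Phi_w^{\zeta+\eps,\,f+\gamma}(G+m_w). \label{dom}
\end{equation}

Combine (\ref{CM}), (\ref{cost}) and (\ref{dom}), and integrate over $w$. As $\omega(\zeta+\eps)\le(1+\gamma)^d\omega(\zeta)$, we obtain
\[
(1-\gamma)\,e^{-\sum_js_j}\,\EE\big[{\bf 1}_\Omega\, f(y_\pi,h_\pi+s)\big]\le(1+\gamma)^{dk}\big(\EE f(y_\pi,h_\pi)+\gamma\big).
\]
Letting $t\to\infty$ and then $\gamma\to0$ proves (\ref{quasi}).

\emph{Conclusion.} Inequality (\ref{quasi}) extends to indicators of Borel sets $C\subset(\bar\R^d)^k\times(0,\infty]^k$. Using it with $s$ and with $-s$ gives $P_k(C+s)=e^{-\sum s_j}P_k(C)$ for $s\in[0,\infty)^k$. Hence, on the set where all $h_j>0$, the measure $P_k$ is the product of a measure in $y$ and $k$ standard exponential laws. The face $\{h_j=0\}$ has no mass: the shift $s=(1,\dots,1)$ sends it into a null set, and (\ref{quasi}) applies.

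The law of $y_\pi$ is symmetric, and the ranking is determined by $h_\pi$, which is independent of $y_\pi$. So $(y_1,\dots,y_k)$ is exchangeable and independent of the first $k$ gaps. These gaps are the spacings of $k$ independent exponential variables, which means that the $j(H_j-H_{j+1})$ are independent standard exponentials. The same is true of the $j\log(\tau_{j+1}/\tau_j)$. Since $k$ is arbitrary, de Finetti's theorem finishes the proof.
\end{proof}

\subsection{Interpretation in terms of Boltzmann weights}

On the lattice the same argument describes the whole low temperature phase. This subsection is not needed for the three theorems.

\begin{proposition}\label{weights}
On the lattice, assume {\rm(H1)--(H3)} and {\rm(R)}. Fix $0<\mu<\min(1,\delta)$, and let $p_x=e^{F(x)/T}/{\cal Z}$ be the Boltzmann weights at temperature $T=\mu/\rho$. As $t\to\infty$, the sequence $(p_{x_j})$ converges in law, in the space of summable sequences, to $(\tau_j^{-1/\mu}/\sum_i\tau_i^{-1/\mu})$.
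\end{proposition}

\begin{proof}
In view of Proposition \ref{cox}, we need only show that the states of large rank carry little weight.

Put $a=\mu/\min(1,\delta)<1$. We have $u/T=\delta\lambda/\mu$, so that $\lambda(1-s^\delta)\le a(1-s)u/T$ for $0\le s\le1$. For fixed $s$ and $\theta>0$, (\ref{tail}) shows that with high probability at most $\exp[\lambda(1-s^\delta+\theta)]$ sites of $\cB_t$ have $F\ge su$. Cut $[0,1-\eta]$ into short intervals and use Lemma \ref{upper}(ii). The sites of $\cB_t$ with $F<0$ and the sites outside $\cB_t$ contribute $e^{\lambda(1+o(1))}$ at most. We find that, with high probability,
\[
\sum_{x\notin A_\eta}e^{F^+(x)/T}\le\exp\big[\big(1-(1-a)\eta/2\big)u/T\big].
\]
By (R), this is negligible compared with $\cal Z$.

Now fix $s>0$ and use the shift $m_x$ with $k=1$. By (\ref{effect}) and the last estimate, with high probability all $x\in A_\eta$ satisfy
\[
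p_x(G+m_x)\ge(1-\gamma)\,\frac{p_xe^{s/\mu}}{1+p_xe^{s/\mu}} .
\]
Apply (\ref{CM}) to $\Phi=p_x$, sum over $x$, and use (\ref{cost}). Since $\sum_xp_x=1$, this gives
\[
\limsup_{t\to\infty}\ \EE\sum_xp_x{\bf 1}\{p_x\le e^{-s/\mu}\}\le2e^{-s(1/\mu-1)} .
\]
The right side tends to $0$ as $s\to\infty$, and $p_{x_j}\le1/j$.
\end{proof}

In \cite{BM} the one step solution is identified with these random weights, placed at independent Gaussian positions. Under our assumptions the weights are correct at all large times. Any failure of that solution must come from $\Pi$.

\section{Burgers turbulence}

\subsection{Kida's state has the least energy}

\begin{proposition}\label{rigid}
Assume {\rm(R)}. In every limit state $\EE|y_1|^2\ge d$. If equality holds, then Kida's law holds along the corresponding sequence of times.
\end{proposition}

\begin{proof}
We may assume that $\EE|y_1|^2<\infty$ in the limit state. Then $\Pi$ is almost surely carried by $\R^d$.

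\emph{Moving the well.} At finite $t$ write $H(y)=\rho F(\ell y)$, and let $y^t(z)$ maximise $H(y)+z\cdot y$. Then $(t/\ell)v(\ell z,t)=z-y^t(z)$. By stationarity,
\begin{equation}
y^t(z)-z\ \text{ has the law of }\ y_1. \label{stat}
\end{equation}
In particular $y^t(z)$ is tight. Comparison with the competitor $y_1$ gives
\[
H(y^t(z))\ge H_1-|z|\,|y^t(z)-y_1| .
\]
In the limit state $H_1-H_{k+1}\to\infty$ as $k\to\infty$. So the event $H(y^t(z))>H_{k+1}$ has asymptotic probability at least $1-\eps_k$, with $\eps_k\to0$. On this event, $\ell y^t(z)$ is at distance less than $1$ from some $x_j$ with $j\le k$. For the first such $j$ we have $H(y^t(z))\le H_j$, and hence
\[
H_j+z\cdot y_j\ge\sup_i\,(H_i+z\cdot y_i)-|z|/\ell .
\]
In the limit state the numbers $-\log\tau_j+z\cdot y_j$ are almost surely distinct. The last display shows that, with probability at least $1-\eps_k$, their supremum is attained at an index $j\le k$. It is therefore attained almost surely, at a unique position $y(z)$. The same display shows that $y^t(z)$ converges in law to $y(z)$, jointly for finitely many $z$.

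\emph{The inequality.} Given $\Pi$, the points $(y_j,-\log\tau_j)$ form a Poisson process of intensity $\Pi(dy)e^{-h}dh$. Replacing $h$ by $h+z\cdot y$ multiplies this intensity by $e^{z\cdot y}$. Since the supremum is finite,
\[
\Lambda(z)=\log\int e^{z\cdot y}\,\Pi(dy)
\]
is almost surely finite for all rational $z$, and hence for all $z$. It is smooth and convex. Given $\Pi$, the point $y(z)$ has the law $e^{z\cdot y-\Lambda(z)}\Pi(dy)$. Its conditional mean is $\nabla\Lambda(z)$, and the trace of its conditional covariance is ${\rm div}\,\nabla\Lambda(z)$. Passing to the limit in (\ref{stat}), we get for every $z$
\begin{align}
\EE\,\nabla\Lambda(z)&=z+\EE y_1, \label{mean}\\
\EE|y_1|^2&=\EE\,{\rm div}\,\nabla\Lambda(z)+\EE|\nabla\Lambda(z)-z|^2 . \label{second}
\end{align}
Integrate (\ref{second}) over a unit cube $Q$. By the divergence theorem and (\ref{mean}), the first term on the right contributes exactly $d$. Fubini's theorem applies on the boundary because $\EE|\nabla\Lambda(z)-z|\le\EE|y_1|$. Thus
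\begin{equation}
\EE|y_1|^2=d+\int_Q\EE|\nabla\Lambda(z)-z|^2\,dz . \label{excess}
\end{equation}

\emph{Equality.} If $\EE|y_1|^2=d$, then (\ref{excess}), applied to all cubes of a tiling, gives $\Lambda(z)=|z|^2/2$ almost surely. So $\Pi$ is the standard Gaussian law, which is (K1). The points $(y_j,-\log\tau_j+|y_j|^2/2)$ then form a Poisson process with intensity proportional to $e^{-h}dy\,dh$. The constant of proportionality amounts to a shift of $h$. Hence $y(\cdot)$ has the law of $y^K(\cdot)$, which is (K2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{least}]
The bound $\liminf{\cal E}\ge1$ follows from Proposition \ref{rigid} and Fatou's lemma. Along either kind of sequence in the statement, every limit state has $\EE|y_1|^2\le d$. So every subsequence has a further subsequence along which Kida's law holds.
\end{proof}

\subsection{The sum rule}

\begin{proof}[Proof of Theorem \ref{main}]
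The depth $\Psi$ is a convex function of $1/t$, and $d\Psi/dt=|x_1|^2/2t^2$ for almost every $t$. It is integrable, by (\ref{tail}) and the integrability of $X$. From (\ref{scales}) we have $du/dt=(d/2)\,\ell^2/t^2$. Therefore
\begin{equation}
\EE\Psi(t_1)-\EE\Psi(e)=\int_e^{t_1}{\cal E}(t)\,du(t). \label{sumrule}
\end{equation}

Assume (a). By Lemma \ref{upper}(i), the left side of (\ref{sumrule}) is at most $(1+o(1))u(t_1)$. By Theorem \ref{least}, $(1-{\cal E})_+\to0$. Together these give
\[
\int_e^{t_1}|{\cal E}-1|\,du=o(u(t_1)).
\]
For $n\le\log t\le2n$, the derivative $du/d\log t$ is comparable to $u(e^{2n})/n$. So $\int_n^{2n}|{\cal E}(e^s)-1|\,ds=o(n)$. Summing over dyadic ranges, we see that the numbers
\[
D_n=\int_{n-1}^{n+2}|{\cal E}(e^s)-1|\,ds
\]
tend to $0$ in Ces\`aro mean. Hence $D_n\to0$ outside a set $N$ of integers of density zero.

It remains to remove the average over $s$. The distance $|x_1|$ cannot decrease when the well is made weaker, so ${\cal E}(t)\ell(t)^2$ is nondecreasing. Also $\ell(ct)^2/\ell(t)^2\to c$, locally uniformly in $c>0$. Suppose that $|{\cal E}(t)-1|>\gamma$ at some large $t\in[e^n,e^{n+1})$. Then $|{\cal E}-1|>\gamma/2$ on an adjacent interval whose logarithmic length depends only on $\gamma$. This interval lies to the right of $t$ if ${\cal E}(t)>1$, and to the left otherwise. So $D_n$ is at least a positive constant depending only on $\gamma$. It follows that ${\cal E}\to1$ outside the thin set $\bigcup_{n\in N}[e^n,e^{n+1})$, and Theorem \ref{least} gives (c).

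Clearly (c) implies (b). Assume (b). By Fatou's lemma, $\liminf{\cal E}\ge1$ outside a thin union of intervals $[e^n,e^{n+1})$. By the same dyadic comparison, the part of this union below $t_1$ has $du$-measure $o(u(t_1))$. So (\ref{sumrule}) gives $\EE\Psi\ge(1-o(1))u$. With Lemma \ref{upper}(i), this yields $\EE|\Psi/u-1|\to0$, and (a) follows. The sufficient conditions were treated in Section 2.4.
\end{proof}

\section{The exceptional times}

We now prove Theorem \ref{sharp}. In this section $X=G$, so that $u=\rho=\sqrt{d\log t}$.

Let us first explain the idea. At time $e^n$, a random wave of wavelength about $\ell$ displaces the ground state as soon as its variance is large compared with $\rho^{-2}\approx1/n$. One could add such a wave for each bad $n$. But the total variance must be finite, so this works only if $\sum1/n$ converges over the bad $n$. To reach every thin set we use the same variance many times, by \emph{multiplying} the covariances of the different scales. The resulting field has a maximum much smaller than $u$. All the competing valleys then nearly optimise it, and on these valleys each factor acts like a single wave.

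\subsection{The potential}

Let $N$ be the set of $n\ge1$ such that $\cal T$ meets $[e^n,e^{n+1})$. Since $N$ has density zero,
\[
\theta_n=n^{-1/2}\Big(1+\sum_{m\in N,\ m\le3n}m^{-1/2}\Big)\longrightarrow0 .
\]
Choose nondecreasing integers $j_n\ge1$ tending to infinity so slowly that $M_n=2^{j_n}$ satisfies $M_{3n}^5\theta_n\to0$. Choose lengths $L_j\ge1$ such that $L_{j_n}\ge e^n$ for all $n$. Write $x^{(1)}$ for the first coordinate of $x$, and define
\[
s_n=\frac{M_n^5}{n},\qquad k_n=\frac1{M_n\,\ell(e^n)},\qquad
\psi(x)=\sum_{n\in N}s_n\big(1-\cos k_nx^{(1)}\big),
\]
\begin{equation}
r(x)=\sum_{j\ge1}2^{-j}q_j(x),\qquad q_j(x)=\exp\big[-\psi(x)-|x|^2/L_j^2\big]. \label{cov}
\end{equation}
Here $s_n\to0$ and $k_n=O(n^{1/4}e^{-n/2})$. Each $q_j$ is positive definite, and each of its derivatives is bounded uniformly in $j$. So $r$ is the covariance of a stationary Gaussian field $X$ with smooth paths and unit variance. It is positive, and it tends to zero by dominated convergence.

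Fix a large $n\in N$ and $t\in[e^n,e^{n+1})$. Write $M=M_n$, $s=s_n\le1$, $k=k_n$ and $q=q_{j_n}$. We use two decompositions of $X$.

First, $X$ is the sum of $M^{-1/2}W$ and an independent remainder, where $W$ has covariance $q$.

Second, let $\hat q$ be $q$ with the $n$-th term of $\psi$ omitted, so that $q\le\hat q\le1$. We have $q=\hat q\,e^{-s}\exp(s\cos kx^{(1)})$. Expanding the last exponential shows that $r-\sigma^2\hat q\cos kx^{(1)}$ is positive definite, where $\sigma^2=se^{-s}/M$. Thus $X$ is the sum of $\sigma(Z_1\cos kx^{(1)}+Z_2\sin kx^{(1)})$ and an independent remainder, where $Z_1,Z_2$ are independent with covariance $\hat q$. The field in quadrature,
\[
\tilde Z=-Z_1\sin kx^{(1)}+Z_2\cos kx^{(1)},
\]
has unit variance and satisfies
\begin{equation}
\EE[\tilde Z(x)X(x')]=c(x'-x),\qquad c(x)=\sigma\,\hat q(x)\sin kx^{(1)} . \label{odd}
\end{equation}
Note that $c$ is odd. Our choices give $\rho\sigma\ge M^2/2$, and $\hat M=1/(k\ell(t))$ lies in $[M/2,M]$.

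\subsection{Identities for two replicas}

Let $\la\cdot\ra$ denote the average over independent points $x,x'$ with density proportional to $e^{\beta F}$. We shall let $\beta\to\infty$ at fixed $t$. Put $y=x^{(1)}/\ell$, $y'=x'^{(1)}/\ell$ and $\Delta=y'-y$. For a Lipschitz function $f$ on $\R$, put $\Delta_f=f(y')-f(y)$. Define a positive measure on pairs by
\[
\nu[\,\cdot\,]=\frac{\beta}{2\rho}\,\EE\la\,\cdot\,\ra .
\]
Under $\nu$, the functions $q$, $\hat q$ and $c$ are evaluated at $x'-x$. The following relations hold for all $\beta>0$, and are derived in the Appendix:
\begin{align}
\nu[\Delta_f\,\Delta]&=\EE\la f'(y)\ra, \qquad\text{in particular }\ \nu[\Delta^2]=1, \label{I1}\\
\nu[1-q]&=\frac{M^{1/2}}{2\rho}\,\EE\la W\ra, \label{I2}\\
\rho\,\nu[\Delta_f\,c]&=\EE\big[\la\tilde Z\ra\la f(y)\ra\big], \label{I3}\\
\EE\big[\la\tilde Z\ra^2\big]&\le1 . \label{I4}
\end{align}

\subsection{Escape of the ground state}

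We first show that $\nu[1-q]$ is small. With independent standard Gaussian variables $\xi_m,\xi'_m$ and a standard Gaussian vector $\xi$, let
\[
W^*(x)=\sum_{m\in N}\sqrt{s_m}\,\big[\xi_m(\cos k_mx^{(1)}-1)+\xi_m'\sin k_mx^{(1)}\big]+\frac{\sqrt2}{L_{j_n}}\,\xi\cdot x .
\]
The increments of $W^*$ have variance $-2\log q$. This is at least the variance $2(1-q)$ of the increments of $W$. The terms with $m>3n$ and the linear term are together bounded by $D|x|$, where $\EE D^2=O(e^{-2n})$. The Sudakov--Fernique inequality therefore gives
\[
\EE\sup_x\big[W(x)-e^{-2n}|x|^2\big]\le C\Big(1+\sum_{m\in N,\ m\le3n}\sqrt{s_m}\Big)\le CM_{3n}^{5/2}\sqrt n\,\theta_n .
\]
Next, $\la|x|^2\ra/4t\le\Psi(2t)-\la F\ra$, and $\la F\ra$ increases to $\Psi(t)\ge X(0)$ as $\beta\to\infty$. By Lemma \ref{upper}(i),
\[
\limsup_{\beta\to\infty}\EE\la|x|^2\ra=O(tu)=o(e^{2n}).
\]
These two bounds control $\EE\la W\ra$. Since $\rho\ge\sqrt n$, (\ref{I2}) yields
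\begin{equation}
\limsup_{\beta\to\infty}M^2\nu[1-q]\le CM_{3n}^5\theta_n . \label{frozen}
\end{equation}

Now fix $K>0$ and take $f(y)=\max(-K,\min(y,K))$. Then $\Delta_f\Delta\ge0$ and $|\Delta_f|\le\min(|\Delta|,2K)$. We have the pointwise inequality
\begin{equation}
\hat M\,\Delta_f\,\sin(\Delta/\hat M)\,\hat q\ \ge\ \frac12\Delta_f\Delta-\hat M^2(1-q)-\frac{3K}{\hat M}\Delta^2 . \label{point}
\end{equation}
For $|\Delta|\le\hat M$, it follows from $(\sin a)/a\ge1/2$ for $|a|\le1$, together with $\Delta_f\Delta\le\hat M^2$ and $\hat q\ge q$. For $|\Delta|>\hat M$, the left side is at least $-\Delta_f\Delta$, and $\Delta_f\Delta\le2K\Delta^2/\hat M$.

By (\ref{odd}), (\ref{I3}) and (\ref{I4}), the $\nu$-integral of the left side of (\ref{point}) is at most $K\hat M/(\rho\sigma)\le2K/M$. Integrating the right side with (\ref{I1}), we get
\[
\frac12\,\EE\la{\bf 1}\{|y|<K\}\ra\le\frac{8K}{M}+M^2\nu[1-q] .
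\]
As $\beta\to\infty$ the Boltzmann measure concentrates at the unique maximiser $x_1$. By Fatou's lemma and (\ref{frozen}),
\[
\PP(|y_1|<K)\le\frac{16K}{M_n}+CM_{3n}^5\theta_n ,
\]
uniformly for $t\in[e^n,e^{n+1})$. The right side tends to $0$ as $n\to\infty$ in $N$. Since $(t/\ell)|v(0,t)|=|y_1|$, Theorem \ref{sharp} is proved. \qed

\section{Perspectives}

The noise in (\ref{model}) cannot simply be omitted. Let $X_0$ be a standard Gaussian white noise on the lattice, let $\Theta$ be an independent uniform variable on $[0,1)$, and put $X=\Theta+\lfloor X_0-\Theta\rfloor$. This field is stationary. Its marginal is that of a Gaussian plus an independent uniform variable, so it has a smooth density. Condition (R) holds because $|X-X_0|\le1$. However,
\[
H_1-H_2+\tfrac12(|y_1|^2-|y_2|^2)=\rho\,(X(x_1)-X(x_2))
\]
is always an integer multiple of $\rho$, and $\rho\to\infty$. Under (K1) this quantity would have a continuous limit law. So (K1) fails along every sequence of times. By Theorem \ref{main}, adding an independent Gaussian white noise of any positive amplitude restores Kida's law outside a thin set.

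Our results complement those of \cite{MSW} and do not contain them. Under the stronger assumptions of that paper there are no exceptional times, and the joint laws at several times are also known. Theorem \ref{least} reduces the question of exceptional times to the law of $v$ at one point, but we do not have a criterion in terms of the covariance.

It would be interesting to know whether the other classes of extremes obey a similar variational principle. The self-similar flows of Bernard and Gaw\c{e}dzki \cite{BG}, which correspond to the Weibull class, are natural candidates. There the gaps are of the same order as the distance from the ground state energy to the edge of the distribution, and Lemma \ref{valleys} has no obvious analogue. Logarithmically correlated potentials \cite{FLR} are not stationary and also lie outside our assumptions.

To summarise, for the potentials (\ref{model}) satisfying (H1)--(H3), a ground state energy with the {\sc rem} leading order implies that:

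i) the gaps are those of the one step solution at all large times;

ii) the kinetic energy is asymptotically at least Kida's;

iii) the positions and the velocity field are those of the one step solution outside a thin set of times, and nothing more can be said about this set in general.

\section*{Appendix}

We derive (\ref{I1})--(\ref{I4}). Each Gaussian field involved is bounded by $C(1+|x|)$, where the random constant $C$ has Gaussian tails. At fixed $\beta$ and $t$, all the Boltzmann averages below therefore have finite moments of every order, locally uniformly in the centre of the well. This justifies the differentiations and the Gaussian integrations by parts.

Move the centre of the well by $z\ell$ along the first axis. This multiplies the Boltzmann factor by $e^{\beta zy/\rho}$, up to a constant. By stationarity, the new value of $\EE\la f(y)\ra$ equals the old value of $\EE\la f(y+z)\ra$. Differentiating at $z=0$ gives
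\[
\frac\beta\rho\,\EE\big[\la f(y)y\ra-\la f(y)\ra\la y\ra\big]=\EE\la f'(y)\ra ,
\]
which is (\ref{I1}). One integration by parts gives $\EE\la W\ra=\beta M^{-1/2}\,\EE\la1-q(x'-x)\ra$, which is (\ref{I2}).

For the other two relations, let $p$ be the Boltzmann density and put $\bar c(x)=\int c(x''-x)p(x'')\,dx''$. Since $c$ is odd, the average of $c(x'-x)$ over $x$ is $-\bar c(x')$, and $\la\bar c\ra=0$. Let $D_x$ be the derivative with respect to $X$ in the direction $c(\cdot-x)$. By (\ref{odd}), integration by parts replaces a factor $\tilde Z(x)$ by $D_x$. With $P=p(x)p(x')$ and $c=c(x'-x)$ we have
\begin{align*}
D_x\log P&=\beta\,\big(c-2\bar c(x)\big),\qquad
D_{x'}\log P=\beta\,\big(-c-2\bar c(x')\big),\\
D_xD_{x'}\log P&=-2\beta^2\Big(\int c(x''-x)\,c(x''-x')\,p(x'')\,dx''-\bar c(x)\bar c(x')\Big).
\end{align*}
The first formula and $\la\bar c\ra=0$ give
\[
\EE\la\tilde Z(x)f(y')\ra=\beta\,\EE\la f(y')\,c\ra=\frac\beta2\,\EE\la\Delta_f\,c\ra ,
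\]
which is (\ref{I3}).

Averaging over $x$ and $x'$, we find
\[
\la D_x\log P\ D_{x'}\log P\ra=\beta^2\big(4\la\bar c^2\ra-\la c^2\ra\big),\qquad
\la D_xD_{x'}\log P\ra=-2\beta^2\la\bar c^2\ra .
\]
Moreover $\la c^2\ra-2\la\bar c^2\ra=\la(c-\bar c(x)+\bar c(x'))^2\ra$. The covariance of $\tilde Z(x)$ and $\tilde Z(x')$ is $\hat q\cos(\Delta/\hat M)$. Two integrations by parts therefore give
\[
\EE\big[\la\tilde Z\ra^2\big]=\EE\big\la\hat q\cos(\Delta/\hat M)\big\ra-\beta^2\,\EE\big\la\big(c-\bar c(x)+\bar c(x')\big)^2\big\ra\le1 ,
\]
which is (\ref{I4}).

\begin{thebibliography}{99}
\bibitem{Derrida} B. Derrida, Phys. Rev. B {\bf 24} (1981) 2613.
\bibitem{BM} J.-P. Bouchaud and M. M\'ezard, {\it Universality classes for extreme value statistics}, J. Phys. A {\bf 30} (1997) 7997; cond-mat/9707047.
\bibitem{Kida} S. Kida, J. Fluid Mech. {\bf 93} (1979) 337.
\bibitem{Berman} S. M. Berman, Ann. Math. Statist. {\bf 35} (1964) 502.
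\bibitem{MSW} S. A. Molchanov, D. Surgailis and W. A. Woyczynski, {\it Hyperbolic asymptotics in Burgers' turbulence and extremal processes}, Commun. Math. Phys. {\bf 168} (1995) 209.
\bibitem{GSAFT} S. N. Gurbatov, S. I. Simdyankin, E. Aurell, U. Frisch and G. T\'oth, {\it On the decay of Burgers turbulence}, J. Fluid Mech. {\bf 344} (1997) 339; physics/9709002.
\bibitem{Gurbatov} S. N. Gurbatov, {\it Universality classes for self-similarity of noiseless multi-dimensional Burgers turbulence and interface growth}, chao-dyn/9912011.
\bibitem{MY} Y. Mittal and D. Ylvisaker, Stochastic Process. Appl. {\bf 3} (1975) 1.
\bibitem{McC} W. P. McCormick, Ann. Probab. {\bf 8} (1980) 483.
\bibitem{HM} H.-C. Ho and W. P. McCormick, J. Appl. Probab. {\bf 36} (1999) 1031.
\bibitem{LM} J. Li and S. Muirhead, {\it The maximum of a strongly correlated Gaussian process}, arXiv:2605.20700.
\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, {\it Extremes and Related Properties of Random Sequences and Processes} (Springer, 1983).
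\bibitem{SS} G. Samorodnitsky and Y. Shen, {\it Distribution of the supremum location of stationary processes}, arXiv:1110.1605.
\bibitem{Pickands} J. Pickands, Z. Wahrsch. Verw. Gebiete {\bf 7} (1967) 190.
\bibitem{SVBO} U. Schulz, J. Villain, E. Br\'ezin and H. Orland, J. Stat. Phys. {\bf 51} (1988) 1.
\bibitem{GG} S. Ghirlanda and F. Guerra, J. Phys. A {\bf 31} (1998) 9149.
\bibitem{RA} A. Ruzmaikina and M. Aizenman, Ann. Probab. {\bf 33} (2005) 82.
\bibitem{BL} M. Biskup and O. Louidor, Commun. Math. Phys. {\bf 345} (2016) 271.
\bibitem{AT} R. J. Adler and J. E. Taylor, {\it Random Fields and Geometry} (Springer, 2007), Chapter 2.
\bibitem{BG} D. Bernard and K. Gaw\c{e}dzki, {\it Scaling and exotic regimes in decaying Burgers turbulence}, chao-dyn/9805002.
\bibitem{FLR} Y. V. Fyodorov, P. Le Doussal and A. Rosso, {\it Freezing transition in decaying Burgers turbulence and random matrix dualities}, arXiv:1004.5025.
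\end{thebibliography}

\end{document}
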